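# Time cells optimized for predictive information: an allocation law and Weber–Fechner spacing for broadband Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time cells are often modeled as leaky integrators with geometrically spaced forgetting rates. We derive both the integrators and their spacing from prediction. The input is a scalar stationary Gaussian signal whose spectral slope varies slowly over many decades. We maximize the information between network state and future input over all stable linear recurrent networks, in the limit of many decades at any fixed number of neurons per decade. The maximum, and the optimal density of neurons at each time scale, follow from an explicit theta-function law. In every asymptotically optimal network, all but a vanishing fraction of the rates are real, and neighboring rates have the ratio that the law prescribes. For a 1/f^α spectrum, with α not an even integer, this ratio is constant across scales and independent of α.

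## I. Introduction

A leading model of hippocampal time cells is a bank of leaky integrators that samples the Laplace transform of the past [1]. The forgetting rates are usually taken to form a geometric progression. This is a neural form of the Weber–Fechner law, and recordings support it [2].

Hsu and Marzen [3] asked which normative principle sets these rates, and argued for prediction. They optimized the predictive capacity of one integrator, with or without a readout neuron. They left open how the answer depends on the number of neurons, and what happens when prediction is measured by predictive information [4].

Geometric spacing has been obtained by requiring equal redundancy between neighboring cells [5,6], or by imposing scale invariance on the network [7]. In sequence modeling, Cao [8] studies its rate of approximation for power-law kernels. Song [9] shows that the best $N$-mode forecast error for fractional noise is $e^{-\Theta(\sqrt N)}$. Rates of this kind do not single out an optimal network or give its performance at a fixed number of cells per decade.

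Here we solve the population problem for predictive information, for linear networks and Gaussian input spanning many decades. The connectivity is arbitrary. The spectral slope may take any value and may change with scale.

The main step is to show that geometric rates are optimal for power-law input at every density. We borrow the strategy of a sharp auxiliary function from Cohn and Kumar [10]. Their bound concerns sums over pairs of points, whereas predictive information couples all the cells at once. We therefore let the auxiliary function act on the spectrum of an operator, and replace Fourier positivity by a determinant inequality.

Section II specifies the model and Section III states the results. The proofs are in the appendices.

## II. Setup

The input $x$ is a centered stationary Gaussian process. Its even power spectrum $S(\omega)$ is bounded above and bounded away from zero, so it includes a white-noise floor. We assume that $\log S(e^u)$ is locally absolutely continuous and define the *local half-exponent*

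$$\delta_S(u)=-\tfrac12\frac{d}{du}\log S(e^u).$$

Where $S\propto|\omega|^{-\alpha}$, it equals $\alpha/2$. All logarithms are natural.

A family of spectra $S_L$, with $L\to\infty$, is *broadband with profile $\delta$* if $t\mapsto\delta_{S_L}(Lt)$ converges to $\delta(t)$ in $L^2(\mathbb R)$. We require $\delta$ to have compact support and to be continuous apart from finitely many jumps. The basic example is

$$S_L(\omega)=(1+\omega^2)^{-\alpha/2}+e^{-\alpha L},\qquad \alpha>0. \tag{1}$$

Its profile is $\alpha/2$ on $[0,1]$ and zero elsewhere. Natural video has $\alpha$ roughly between 1 and 2 [11].

### A. Model of time cells

A network of $N$ neurons evolves by

$$\dot f=Wf+vx,$$

with $W$ and $v$ real and $W$ stable. Its *rates* $s_1,\dots,s_N$ are the eigenvalues of $-W$, ordered by modulus. They may be complex or repeated. A *bank* is the special case $\dot f_j=-s_jf_j+x$ with distinct positive rates, which is the model of Refs. [1,3].

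### B. The normative principle

We maximize the predictive information $I[f(0);\overrightarrow{x}]$, where $\overrightarrow{x}$ is the input at all positive times. Write $I_{\max}(S,N)$ for its supremum over all networks of $N$ neurons.

## III. Results

### A. Allocating cells across time scales

Define

$$\mathcal E(\delta,\rho)=-\frac\rho2\sum_{m\ge1}\log\left(1-\frac{\sin^2\pi\delta}{\cosh^2(\pi^2m\rho)}\right),\qquad \mathcal E(\delta,0)=\tfrac12\operatorname{dist}(\delta,\mathbb Z)^2, \tag{2}$$

and let $\mu(\delta,\rho)=-\partial_\rho\mathcal E$. As we will show, $\mathcal E$ is the least information lost per unit of log frequency by $\rho$ cells per unit of log frequency. Thus $\mu$ is the value of one more cell.

For $\delta\notin\mathbb Z$, $\mu$ decreases strictly in $\rho$, from $-\frac12\log|\cos\pi\delta|$ to 0. It increases strictly with $\sin^2\pi\delta$ (Appendix D). For $\theta>0$, let $\rho_\theta(\delta)$ solve

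$$\mu(\delta,\rho)=\theta, \tag{3}$$

and put $\rho_\theta(\delta)=0$ if $|\cos\pi\delta|\ge e^{-2\theta}$.

**Theorem 1.** *Let $S_L$ be broadband with profile $\delta$, where $\delta(t)\notin\mathbb Z$ on a set of positive measure. Let $N/L\to\nu\in(0,\infty)$. There is a unique $\theta>0$ for which $\rho_*(t)=\rho_\theta(\delta(t))$ has integral $\nu$, and the following hold.*

*(a) The optimal information satisfies*

$$\lim_{L\to\infty}\frac{I_{\max}(S_L,N)}L=\int\Big[\tfrac12\delta(t)^2-\mathcal E\big(\delta(t),\rho_*(t)\big)\Big]dt, \tag{4}$$

*and a sequence of banks attains this limit.*

*(b) Take any sequence of networks attaining the limit, and put $t_j=L^{-1}\log|s_j|$. The measures with mass $1/L$ at each $t_j$ converge weakly to $\rho_*(t)\,dt$. For every $\eta>0$, all but $o(N)$ indices $j$ have $s_j$ real and*

$$\Big|\rho_*(t_j)\log|s_{j+1}/s_j|-1\Big|<\eta .$$

Cells are therefore densest where the spectrum is closest to $1/f$ or another odd power. Scales where it is close enough to an even power receive a vanishing share. Since $\mu$ increases strictly with $\sin^2\pi\delta$, we also learn exactly when the Weber–Fechner law is optimal.

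**Corollary.** *On an interval where $\delta$ is continuous and $\rho_*>0$, the optimal ratio $e^{1/\rho_*}$ of neighboring rates is constant if and only if $\delta$ is constant. For the input (1), with $\alpha$ not an even integer, the ratio is $e^{1/\nu}$ and the limit (4) is $\alpha^2/8-\mathcal E(\alpha/2,\nu)$.*

### B. Power-law input

Theorem 1 rests on an inequality valid for every $N$. Let $X$ be a multiset of rates. Write $I_\delta(X)$ for the predictive information formula (A2) evaluated at $S=|\omega|^{-2\delta}$. Given $\rho>0$ and $0<\eta<1$, call a rate *crowded* if its log modulus is within $(1-\eta)/\rho$ of that of another rate. In a real network every nonreal rate is crowded, by its conjugate.

**Theorem 2.** *Let $0<|\delta|<1/2$. Suppose that $X$ has $N$ rates, of which $N_{\rm cr}$ are crowded, and that their log moduli lie in an interval of length $\Lambda$. Then*

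$$I_\delta(X)\le\Lambda\big[\tfrac12\delta^2-\mathcal E(\delta,\rho)\big]+\mu(\delta,\rho)(N-\rho\Lambda)-cN_{\rm cr}+C\log(N+2). \tag{5}$$

*Here $C$ depends only on $\delta$ and $\rho$. For fixed $\eta$, the constant $c>0$ is uniform for $(|\delta|,\rho)$ in compact subsets of $(0,\frac12]\times(0,\infty)$. The geometric bank $s_j=s_0e^{j/\rho}$ has*

$$I_\delta=(N/\rho)\big[\tfrac12\delta^2-\mathcal E(\delta,\rho)\big]+O(1). \tag{6}$$

### C. Redundancy minimization

Keep the input of Theorem 2, and consider banks confined to a band of logarithmic width $\Lambda$, with $N/\Lambda\to\rho$. Put $u_j=\log s_j$. By the covariance in Appendix B and Cauchy's determinant, the redundancy is

$$\sum_jH[f_j]-H[f]=\sum_{j<k}\log\coth\frac{u_k-u_j}2-\frac N2\log\cos\pi\delta-I_\delta .$$

The function $\log\coth$ is convex and decreasing, and $\sum_j(u_{j+r}-u_j)\le r\Lambda$ for each $r$. By Jensen's inequality, geometric spacing minimizes the pair sum up to $o(N)$. By Theorem 2 it also minimizes the redundancy up to $o(N)$. For this input and a fixed band, spacing cannot distinguish prediction from redundancy reduction.

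## IV. Discussion

Theorem 1 turns a measured spectrum and a neuron count into a predicted distribution of time constants. For power-law input, one spacing serves every exponent other than the even integers, so an organism need not learn the exponent.

Few cells are needed. By (2), one cell per decade already retains more than 99.6% of the available information $\delta^2/2$. The loss falls exponentially with density, so the pressure toward exact spacing is weak in dense populations.

Theorem 1 is asymptotic and leaves $o(N)$ cells undetermined. We have not treated neuronal noise, nonlinear networks or vector input. Our proof also does not apply to the predictive capacity of Ref. [3], which is a different objective.

## Appendix A: Derivation of the predictive information

Let $X$ be any multiset of $N$ points in $\operatorname{Re}s>0$. Put

$$p_X(z)=\prod_j(z+s_j),\qquad B_X(\omega)=\prod_j\frac{i\omega-\bar s_j}{i\omega+s_j},\qquad K_X=\Big\{\frac{r(i\omega)}{p_X(i\omega)}:\deg r<N\Big\}.$$

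Then $K_X$ is a model space in the Hardy space $H^2\subset L^2(d\omega)$, and $K_{X\cup Y}=K_X\oplus B_XK_Y$. The orthogonal projection $P$ onto $K_X$ has kernel and diagonal

$$P(\omega,\omega')=\frac{1-B_X(\omega)\overline{B_X(\omega')}}{2\pi i(\omega-\omega')},\qquad \kappa(\omega)=\frac1\pi\sum_j\frac{\operatorname{Re}s_j}{|s_j+i\omega|^2}.$$

If $\log|\omega|$ is at distance $r\ge1$ from an interval containing the log moduli, then

$$|\omega|\kappa(\omega)\le CNe^{-r}. \tag{A1}$$

Taking the determinant on $K_X$, define

$$2I(S,X)=\log\det(PSP)-\int\kappa\log S\,d\omega. \tag{A2}$$

Such determinants were studied by Böttcher [12]. They are continuous in $X$, so identities need only be checked for distinct rates. Put $I_\infty(S)=\sup_XI(S,X)$, and call $\mathcal D(S,X)=I_\infty(S)-I(S,X)$ the *loss*.

**Lemma 1.** *Suppose that the spectra below have bounded logarithms and half-exponents in $L^2$.*

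*(a) A network with rates $X$ has predictive information at most $I(S,X)$, with equality for a bank. Also $I(S,X)\ge0$, and adding rates cannot decrease it.*

*(b) With $\hat\delta_S(a)=\int\delta_S(u)e^{iau}du$,*

$$I_\infty(S)=\frac1{4\pi}\int\frac{\tanh(\pi a/2)}{\pi a/2}|\hat\delta_S(a)|^2da\le\tfrac12\|\delta_S\|_2^2 .$$

*For a broadband family, $I_\infty(S_L)/L\to\frac12\int\delta^2$.*

*(c) For $0<\epsilon<1$, we have $I(S',X)\le I(S,X)+\epsilon\|\delta_S\|_2^2+\epsilon^{-1}\|\delta_{S'}-\delta_S\|_2^2$.*

*(d) Let $X_\pm$ be multisets of positive numbers of equal size, and let $S'=S\,|p_{X_-}(i\omega)/p_{X_+}(i\omega)|^2$. Then $\mathcal D(S',X\cup X_-)=\mathcal D(S,X\cup X_+)$.*

*Proof.* (a) In the spectral representation $L^2(S\,d\omega)$, the past is $H^2$ and the future is $\overline{H^2}$. The activities lie in $K_X$, and for a bank they span it.

Let $h$ be the real outer function with $|h(i\omega)|^2=S(\omega)$. Multiplication by $\bar h$ is an isometry onto $L^2(d\omega)$ that preserves $\overline{H^2}$. The component of $\bar h/(s_j+i\omega)$ orthogonal to $\overline{H^2}$ is $h(s_j)/(s_j+i\omega)$. So the covariance determinant of $K_X$, divided by its value conditional on the future, is $\det(PSP)/\prod|h(s_j)|^2$. By Poisson's formula this is $e^{2I(S,X)}$, which proves the first claim.

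Equivalently, $e^{-2I}$ is the determinant of the compression to $K_X$ of an orthogonal projection in $L^2(S\,d\omega)$. Such a determinant is at most 1 and cannot increase when the subspace grows.

(b) The spaces $K_{\{1,\dots,1\}}$ increase to a dense subspace of $H^2$, so they suffice for the supremum. After a Cayley transform, $PSP$ becomes a Toeplitz matrix with symbol $e^\phi=S$. The strong Szegő theorem [13] states that $\log\det T_N(e^\phi)-N\phi_0\to\sum_{k\ge1}k|\phi_k|^2$, where the $\phi_k$ are Fourier coefficients.

This sum is $1/4\pi$ times the Dirichlet integral of the harmonic extension of $\phi$. In the strip $\log z=u+i\varphi$, $|\varphi|<\pi/2$, the extension is given by the Fourier multiplier $\cosh(a\varphi)/\cosh(\pi a/2)$. This yields the formula. The limit follows by rescaling and dominated convergence.

(c) For an orthonormal basis $e_j$ of $K_X$, Andréief's identity gives

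$$\det(PSP)=\frac1{N!}\int|\det e_j(\omega_k)|^2\,e^{\sum_k\phi(\omega_k)}\,d^N\omega .$$

So $I$ is convex in $\phi=\log S$. Write $\log S'=(1-\epsilon)\phi+\epsilon[\phi+(\log S'-\phi)/\epsilon]$, and apply (b) to the bracket.

(d) Let $Z$ be the Gram determinant of $(i\omega)^k$, $0\le k<N$, for the weight $S/(2\pi|p_X|^2)$. Cauchy's determinant gives

$$e^{2I(S,X)}=Z\prod_{j,k}(s_j+\bar s_k)\Big/\prod_j|h(s_j)|^2 .$$

The pairs $(S',X\cup X_-)$ and $(S,X\cup X_+)$ have the same $Z$. The outer factor of $S'$ is $hp_{X_-}/p_{X_+}$, so the other factors involving $X$ agree too. The two informations thus differ by a constant independent of $X$. Taking suprema identifies it as $I_\infty(S')-I_\infty(S)$. ∎

**Lemma 2.** *We always have $I(S,X\cup Y)\le I(S,X)+I(S,Y)$. Now consider spectra with $|\delta_S|\le\delta_0<1/2$ and at most $N$ rates. For $R=C_0\log(N+2)$, with $C_0$ large in terms of $\delta_0$, the following hold.*

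*(a) If $S(e^u)=S'(e^u)$ within distance $R$ of an interval containing the log moduli of $X$, then $|I(S,X)-I(S',X)|\le1$.*

*(b) If the log moduli of $X$ and $Y$ lie in intervals at least $2R$ apart, then $I(S,X\cup Y)\ge I(S,X)+I(S,Y)-1$.*

*Proof.* Let $\Pi_1,\Pi_2$ project $L^2(S\,d\omega)$ onto $K_X$ and $B_XK_Y$. Since $|B_X|=1$, the block determinant formula gives

$$I(S,X)+I(S,Y)-I(S,X\cup Y)=-\tfrac12\log\det(1-\Pi_1\Pi_2\Pi_1)\ge0. \tag{A3}$$

The diagonal density of $\Pi_1$ is $\kappa_S(\omega)=S(\omega)\sup_{g\in K_X}|g(\omega)|^2/\int|g|^2S$. From $g=Pg$ and Cauchy–Schwarz,

$$\kappa_S(\omega)\le\int|P(\omega,\omega')|^2\frac{S(\omega)}{S(\omega')}d\omega'.$$

Put $\Delta=|\log|\omega/\omega'||$, so that the ratio of spectra is at most $e^{2\delta_0\Delta}$. With $r$ as in (A1), use $|P|^2\le\kappa(\omega)\kappa(\omega')$ when $\Delta\le r/2$, and $|P|\le1/|\omega-\omega'|$ otherwise. This gives

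$$|\omega|\kappa_S(\omega)\le CN^2e^{-cr}. \tag{A4}$$

For (a), let $\psi=\log(S'/S)$. It vanishes for $r\le R$ and satisfies $|\psi|\le2r$. Along $Se^{\tau\psi}$, $0\le\tau\le1$, the derivative of $2I$ is $\int\psi\,(\kappa_{Se^{\tau\psi}}-\kappa)$. By (A4) this is small.

For (b), cut the log-frequency axis midway between the two intervals. By (A4), each projection has trace $O(N^2e^{-cR})$ on the far side of the cut. Hence $\operatorname{tr}\Pi_1\Pi_2\Pi_1=O(N^2e^{-cR})$, and (A3) applies. ∎

## Appendix B: Two inequalities for power-law input

For $S=|\omega|^{-2\delta}$ with $|\delta|<1/2$, the covariance is

$$\frac1{2\pi}\int\frac{|\omega|^{-2\delta}d\omega}{(s_j+i\omega)(\bar s_k-i\omega)}=\frac{s_j^{-2\delta}+\bar s_k^{-2\delta}}{2\cos(\pi\delta)(s_j+\bar s_k)}.$$

With $v_{jk}=\log s_j-\log\bar s_k$, it follows that

$$e^{2I_\delta(X)}=\frac{\Phi(\delta)}{\cos^N\pi\delta},\qquad \Phi(w)=\frac{\det[\cosh(wv_{jk})/\cosh(v_{jk}/2)]}{\det[1/\cosh(v_{jk}/2)]}. \tag{B1}$$

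One rate has $\Phi(w)=\cos(2w\arg s)$. By subadditivity,

$$I_\delta(X)\le-\tfrac N2\log\cos\pi\delta. \tag{B2}$$

We study $\Phi$ at complex $w$ with $|\operatorname{Re}w|<1/2$. Map $H^2$ isometrically into $L^2(du)$ by $g\mapsto\sqrt\omega\,[g(\omega)+g(-\omega)]$, where $\omega=e^u$. From now on $P$ projects onto the image of $K_X$. Let $\chi$ be the indicator of an interval that contains the log moduli with margin $R\ge1$. Then (A1) gives

$$\|(1-\chi)P\|_2^2\le CNe^{-R}. \tag{B3}$$

For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

The image of $1/(s+i\omega)$ has Fourier transform $\pi s^{-1/2+ia}/\cos(\pi/4-i\pi a/2)$. Also

$$\int e^{iav}\operatorname{sech}\pi(a+iw)\,da=\frac{e^{wv}}{\cosh(v/2)}.$$

Let $m_w$ be the Fourier multiplier $\cosh\pi a/\cosh\pi(a+iw)$, and let $A_w=Pm_wP$. On these images, suitably normalized, the form of $A_w$ has entries $e^{wv_{jk}}/\cosh(v_{jk}/2)$. Hence $A_w^*=A_{-\bar w}$ and

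$$\Phi(w)=\det\tfrac12(A_w+A_{-w})=\cos^N(\pi w)\,\det P(1-\sin^2(\pi w)\Gamma^2)^{-1}P. \tag{B4}$$

Here $\Gamma$ is the multiplier $\operatorname{sech}\pi a$, that is, convolution with $g_0(u)=1/(2\pi\cosh(u/2))$.

We use Krein's spectral shift function [14]. Let $G,G'$ be self-adjoint with spectra in $[0,1]$ and trace-class difference. There is a function $\xi$ on $[0,1]$ with $\|\xi\|_{L^1}\le\|G-G'\|_1$ and

$$\log\big|\det[(1-zG')(1-zG)^{-1}]\big|=-\int_0^1\xi(y)\,\partial_y\log|1-zy|\,dy,\qquad z\notin[1,\infty).$$

It is additive along chains of operators, and nonnegative if $G\ge G'$. For trace-class $G$ and $G'$, it is the difference of their numbers of eigenvalues above $y$.

Take $G=\Gamma^2$ and $G'=\Gamma(1-P)\Gamma$, and put $\Xi(k)=\int_0^1\xi\,\partial_yk\,dy$. We identify functions of $a\ge0$ with functions of $y=\operatorname{sech}^2\pi a$. Lipschitz constants always refer to $y$. Define

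$$\lambda_w(a)=-\log|1-y\sin^2\pi w|=-\log\frac{|\cos\pi(w+ia)\cos\pi(w-ia)|}{\cosh^2\pi a}.$$

The inequality $|\cos\pi(\gamma+it)|\ge\cos\pi\gamma\cosh\pi t$ gives

$$|1-y\sin^2\pi w|\ge\cos^2(\pi\operatorname{Re}w). \tag{B5}$$

Then (B4) becomes

$$\Xi(\lambda_w)=\log|\Phi(w)|-N\log|\cos\pi w|. \tag{B6}$$

The first inequality uses only the width of the band.

**Lemma 3.** *Let the log moduli lie in an interval of length $\Lambda$. If $k\ge0$ is Lipschitz and vanishes at $y=0$, then*

$$\Xi(k)\le\frac\Lambda\pi\int_0^\infty k\,da+C\operatorname{Lip}(k)\log(N+2).$$

*Proof.* Take $\chi$ with margin $R=2\log(N+2)$ and length $\Lambda'=\Lambda+2R$. By (B3), $\|P-\chi P\chi\|_1\le2\sqrt N\|(1-\chi)P\|_2\le C$.

On the range of $\chi$, let $\Gamma_\circ$ have kernel $\sum_ng_0(u-u'+n\Lambda')$. Its eigenvalues are $\operatorname{sech}\pi a$ at $a\in(2\pi/\Lambda')\mathbb Z$. Put $\tilde\Gamma=\Gamma_\circ\oplus(1-\chi)\Gamma(1-\chi)$.

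The difference $\Gamma-\tilde\Gamma$ consists of the off-diagonal blocks of $\Gamma$ and the terms with $n\ne0$. Each piece is a compression of a half-line Hankel operator with kernel $g_0(u+u'+T)$, where $T=0$ or $T=(|n|-1)\Lambda'$. Such an operator has trace norm $O(e^{-T/2})$, because $g_0$ and all its derivatives are $O(e^{-u/2})$. So $\|\Gamma-\tilde\Gamma\|_1\le C$.

Replacing $(\Gamma,P)$ by $(\tilde\Gamma,\chi P\chi)$ therefore changes $\xi$ by $O(1)$ in $L^1$. The new pair of operators agrees off the range of $\chi$. Thus

$$\Xi(k)=\operatorname{tr}k(\Gamma_\circ^2)-\operatorname{tr}k\big(\Gamma_\circ(1-\chi P\chi)\Gamma_\circ\big)+O(\operatorname{Lip}k).$$

The second trace is nonnegative. The first is a Riemann sum equal to $(\Lambda'/\pi)\int_0^\infty k\,da+O(\operatorname{Lip}k)$. Finally, $\int_0^\infty k\,da\le\operatorname{Lip}k$. ∎

The second inequality detects the spacing. Put $b=\pi\rho$ and $\ell=1/\rho$. For real $|\gamma|<1/2$, define

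$$Q(\gamma)=\log\frac{|\Phi(\gamma+ib)|}{\Phi(\gamma)}.$$

**Lemma 4.** *We have $Q(\gamma)\ge0$. For $|\gamma|\le1/4$ we have $Q(\gamma)\ge cN_{\rm cr}$, where $c>0$ depends on $\eta$ and is locally uniform in $\rho$.*

*Proof.* Write $A_\pm=A_{\gamma\pm ib}$, $H_\pm=\frac12(A_\pm+A_\pm^*)$ and $Z=A_+-A_-$. The operators $H_\pm$ compress the multipliers

$$\frac{\cos\pi\gamma\,\cosh\pi a\,\cosh\pi(a\mp b)}{\cosh^2\pi(a\mp b)-\sin^2\pi\gamma},$$

which lie between positive constants. Their forms have entries $e^{\pm ibv_{jk}}\cosh(\gamma v_{jk})/\cosh(v_{jk}/2)$. Extracting diagonal factors shows that $\det H_+\det H_-=\Phi(\gamma)^2$.

Since $A_++A_-^*=Z+2H_-$, expansion gives a half-plane form of Hua's identity [15]:

$$(A_++A_-^*)H_-^{-1}(A_++A_-^*)^*=4H_++ZH_-^{-1}Z^*.$$

Taking determinants and using (B4),

$$2Q(\gamma)=\log\det(1+TT^*)\ge0,\qquad T=\tfrac12H_+^{-1/2}ZH_-^{-1/2}.$$

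Now let $|\gamma|\le1/4$. Then $\|T\|$ is uniformly bounded. So $Q$ is comparable to $\|Z\|_2^2=\|PmP\|_2^2$, where $m=m_{\gamma+ib}-m_{\gamma-ib}$. This norm cannot decrease when rates are added. We bound it below in three steps.

*A crowded pair.* One rate has $e^Q\ge\cosh(2b\arg s)$. Two real rates with log gap $v$ have $\Phi(w)=(\cosh v-\cosh2wv)/(\cosh v-1)$. Taking the real part of $\Phi(\gamma+ib)$ gives

$$e^Q\ge1+\frac{1-\cos2bv}{\cosh v-1}.$$

The fraction is bounded away from zero on $0\le v\le(1-\eta)\ell$. By continuity and compactness, a positive bound persists when both arguments are small. Otherwise the one-rate bound applies. So any multiset with a crowded pair has $\|PmP\|_2^2\ge c$.

*A window.* Let $Y$ contain a crowded pair and have log moduli in an interval of length $3\ell$. Lemma 3 with $k=y$ gives $\|\xi\|_{L^1}\le C\log(|Y|+2)$. By (B5) and (B6), the value of $Q$ for $Y$ is at least $|Y|\log\cosh\pi b-C\log(|Y|+2)$. Together with the first step, this gives $\|P_YmP_Y\|_2^2\ge c|Y|$.

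*Many windows.* Cut the line into intervals of length $\ell$ and sort them by index modulo $M$. One class contains at least $N_{\rm cr}/M$ crowded rates. For each interval of this class that contains one, let $Y_n$ be the rates in it and its two neighbors. Let $\chi_n$ be the indicator of the concentric interval of length $M\ell$. The $\chi_n$ are disjoint, so (B3) gives

$$c\sum_n|Y_n|\le\sum_n\|ZP_{Y_n}\|_2^2\le2\|Z\|_2^2+Ce^{-(M-3)\ell/2}\sum_n|Y_n|.$$

A large fixed $M$ absorbs the last term. ∎

## Appendix C: The auxiliary function

**Lemma 5.** *For $0<\delta\le1/2$ and $b>0$, put*

$$\psi(\gamma)=\sum_{n\in\mathbb Z}\frac{\sin^2\pi n\delta}{\sinh^2\pi nb}e^{2\pi in\gamma},\qquad q(\gamma)=\psi(\gamma)-\psi(\tfrac12),$$

*where the term $n=0$ is $\delta^2/b^2$. Then $q>0$ on $(-\frac12,\frac12)$, and $q=O(\cos^2\pi\gamma)$. If $\delta<1/2$, then $\partial_\delta q>0$ on the same interval, and for $a>0$*

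$$\lambda_\delta(a)=k(a)+\int_{-1/2}^{1/2}q(\gamma)\big[\lambda_\gamma(a)-\lambda_{\gamma+ib}(a)\big]d\gamma, \tag{C1}$$

*where $k$ is nonnegative, Lipschitz in $y$, and zero for $a\ge b$.*

*Proof. Positivity of $q$.* Call a nonnegative function on $\mathbb R/\mathbb Z$ unimodal if it is even and nonincreasing on $[0,\frac12]$. Convolution preserves this property, as one checks on indicators of arcs. The coefficients of $\psi$ are

$$b^{-2}\Big(\frac{\sin\pi n\delta}{\pi n}\Big)^2\prod_{m\ge1}\Big(1+\frac{n^2b^2}{m^2}\Big)^{-2}.$$

The factor $\sin(\pi n\delta)/\pi n$ comes from the indicator of an arc. The factor $(1+n^2b^2/m^2)^{-1}$ comes from a positive multiple of $\cosh(2\pi m(\frac12-|\gamma|)/b)$. Hence $\psi$ is unimodal. Being analytic and nonconstant, it decreases strictly on $[0,\frac12]$. It is even about $\frac12$, so $q$ vanishes there to second order.

Differentiating in $\delta$ replaces $(\sin\pi n\delta/\pi n)^2$ by $\sin(2\pi n\delta)/\pi n$. The same argument then gives $\partial_\delta q>0$.

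*The identity.* We use the expansion

$$\log|2\cos\pi(\gamma+it)|=\pi|t|+\sum_{n\ge1}\frac{(-1)^{n-1}}ne^{-2\pi n|t|}\cos2\pi n\gamma.$$

With $r=\max(b-a,0)$, it gives

$$\lambda_\delta(a)=\sum_{n\ge1}\frac{4(-1)^{n-1}}n\sin^2(\pi n\delta)\,e^{-2\pi na}, \tag{C2}$$

$$\lambda_\gamma-\lambda_{\gamma+ib}=2\pi r+\sum_{n\ge1}\frac{(-1)^{n-1}}n\big[4\sinh^2(\pi nb)e^{-2\pi na}-2\sinh2\pi nr\big]\cos2\pi n\gamma .$$

Integrating the second series against $q$ proves (C1), with

$$k(a)=\sum_{n\ge1}\frac{2(-1)^{n-1}\sin^2\pi n\delta}{n\sinh^2\pi nb}\,(\sinh2\pi nr-2\pi nr).$$

This vanishes for $a\ge b$. By (C2) and the identity $\sum_{j\ge1}je^{-2\pi njb}=1/(4\sinh^2\pi nb)$,

$$k(a)=E(r)-rE'(0),\qquad E(r)=\sum_{j\in\mathbb Z}j\,\lambda_\delta(jb-r). \tag{C3}$$

Here $\lambda_\delta$ is smooth and even, so $k$ is smooth on $[0,b]$. The difference $E(r+b)-E(r)=\sum_j\lambda_\delta(jb-r)$ is even in $r$. Hence $E'(b)=E'(0)$, that is, $k'(0)=0$. It follows that $k$ is Lipschitz in $y$.

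*Positivity of $k$.* Let

$$\Theta_\sigma(t)=\sum_{j\in\mathbb Z}e^{-\sigma(j-t)^2}=\sqrt{\pi/\sigma}\sum_{m\in\mathbb Z}e^{-\pi^2m^2/\sigma}\cos2\pi mt.$$

By Jacobi's triple product, it is smallest at $t=\frac12$. Termwise integration and comparison with (C2) give

$$\lambda_\delta(a)=\int_0^\infty e^{-\sigma a^2}\big[\Theta_\sigma(\tfrac12-\delta)-\Theta_\sigma(\tfrac12)\big]\frac{d\sigma}\sigma .$$

So $\lambda_\delta$ is a positive mixture of Gaussians. By (C3) and rescaling, it suffices to prove for all $\sigma>0$ and $0\le t\le1$ that

$$F(t)\ge tF'(0),\qquad F(t)=\sum_{j\in\mathbb Z}je^{-\sigma(j-t)^2}.$$

For $\sigma\ge3$, write

$$F(t)-tF'(0)=\sum_{j\ge1}2je^{-\sigma j^2}\big[e^{-\sigma t^2}\sinh(2\sigma jt)-2\sigma jt\big].$$

By its product expansion, $\log(\sinh z/z)$ is increasing and concave in $z^2$. Therefore

$$\log\frac{\sinh2\sigma jt}{2\sigma jt}\ge t^2\log\frac{\sinh2\sigma}{2\sigma}\ge\sigma t^2,$$

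and every term is nonnegative.

For $\sigma\le3$, use $F=t\Theta_\sigma+\Theta_\sigma'/2\sigma$. With $\varphi=2\pi mt$, this gives

$$F(t)-tF'(0)=\sum_{m\ge1}\frac{e^{-\pi^2m^2/\sigma}}{m\sqrt{\pi\sigma}}\Big[\frac{2\pi^2m^2}\sigma(\varphi-\sin\varphi)-\varphi(1-\cos\varphi)\Big].$$

Every term is again nonnegative, since $2\pi^2m^2/\sigma>3$ and $3(\varphi-\sin\varphi)\ge\varphi(1-\cos\varphi)$. The last inequality holds because $\varphi-3\sin\varphi/(2+\cos\varphi)$ has derivative $(1-\cos\varphi)^2/(2+\cos\varphi)^2$. ∎

## Appendix D: Optimality of geometric spacing

We prove Theorem 2. Since $\Phi$ is even, assume $0<\delta<1/2$.

*The geometric bank.* We evaluate $\Phi$ by Kuperberg's rank argument [16]. For $v_{jk}=(j-k)\ell$, $\Phi$ is a polynomial in $\sinh^2\ell w$ of degree at most $\lfloor N^2/4\rfloor$. This is because the total displacement of a permutation is even and at most $N^2/2$.

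At $w=r/2$ with $r$ odd, $\cosh(wv)/\cosh(v/2)$ is a combination of $r$ exponentials. The matrix then has rank at most $r$, so $\Phi$ vanishes to order at least $N-r$. These orders add up to $\lfloor N^2/4\rfloor$, and $\Phi(0)=1$. Hence

$$\Phi(w)=\prod_{r\text{ odd},\,0<r<N}\Big(1-\frac{\sinh^2\ell w}{\sinh^2(r\ell/2)}\Big)^{N-r}.$$

Thus $\log\Phi(\delta)=N\log\vartheta(\delta)+O(1)$, where

$$\vartheta(w)=\prod_{r\text{ odd},\,r>0}\Big(1-\frac{\sinh^2\ell w}{\sinh^2(r\ell/2)}\Big)=e^{\ell w^2}\cos\pi w\prod_{m\ge1}\Big(1-\frac{\sin^2\pi w}{\cosh^2\pi mb}\Big). \tag{D1}$$

The second equality is Jacobi's imaginary transformation. To check it, note that both sides are even entire functions of order two, equal to 1 at 0, with the same zeros. Both gain the factor $-e^{\ell(2w+1)}$ under $w\mapsto w+1$. Equation (6) now follows from (B1).

*The upper bound.* Apply $\Xi$ to (C1). This is justified because $q\,\partial_y\lambda_\gamma$ and $q\,\partial_y\lambda_{\gamma+ib}$ are bounded, by (B5). Using (B6), we get the exact relation

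$$2I_\delta(X)=\Xi(k)+2\mu_0N-\int qQ\,d\gamma,\qquad 2\mu_0=\int_{-1/2}^{1/2}q(\gamma)\log\frac{|\cos\pi(\gamma+ib)|}{\cos\pi\gamma}d\gamma. \tag{D2}$$

Put $p_0=\frac1{2\pi}\int_0^\infty k\,da$. Lemmas 3–5 give

$$I_\delta(X)\le p_0\Lambda+\mu_0N-cN_{\rm cr}+C\log(N+2). \tag{D3}$$

The constant $c$ has the stated uniformity because $q$ is positive and jointly continuous on $|\gamma|\le1/4$, up to and including $\delta=1/2$.

*The constants.* By (C2) and analytic continuation, $\frac1\pi\int_0^\infty\lambda_w\,da=\operatorname{Re}(w^2)$. So (D1) shows that the functional

$$g\mapsto\frac1b\int_0^\infty g\,da-\sum_{m\ge1}g(mb)$$

sends $\lambda_w$ to $\log|\vartheta(w)/\cos\pi w|$. Apply it to (C1). Since $\vartheta(w+ib)=\vartheta(w)$ and $k(mb)=0$ for $m\ge1$,

$$\tfrac12\delta^2-\mathcal E(\delta,\rho)=p_0+\mu_0\rho .$$

On the other hand, (6) and (D3), applied to geometric banks of any density $\rho'$, give $\frac12\delta^2-\mathcal E(\delta,\rho')\le p_0+\mu_0\rho'$. So $\mathcal E$ has a supporting line of slope $-\mu_0$ at $\rho$. Hence $\mu_0=\mu(\delta,\rho)$, and (D3) is (5). ∎

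*Properties of $\mathcal E$.* The supporting lines make $\mathcal E$ convex in $\rho$. This extends to $\delta=1/2$ by continuity, and to all $\delta$ by evenness and periodicity. For $\delta\notin\mathbb Z$, $\mathcal E$ is positive, analytic in $\rho>0$, and tends to 0 at infinity. It is therefore strictly convex and strictly decreasing.

For $0\le\delta'\le\delta\le1/2$, the function $\lambda_\delta-\lambda_{\delta'}$ decreases in $a$. Comparing its sum with its integral gives

$$0\le\mathcal E(\delta,\rho)-\mathcal E(\delta',\rho)\le\tfrac12(\delta^2-\delta'^2). \tag{D4}$$

So $\mathcal E$ is Lipschitz in $\delta$, uniformly in $\rho$. It is jointly continuous, including at $\rho=0$, where the Riemann sums converge.

As $\ell\to\infty$ we have $\vartheta(\delta)\to1$, which gives $\mu(\delta,0^+)=-\frac12\log\cos\pi\delta$. By (D4), this limit is infinite at $\delta=1/2$. Finally, $\mu$ increases strictly in $\delta\in(0,\frac12]$, by (D2) and $\partial_\delta q>0$.

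## Appendix E: Extension to broadband input

We prove Theorem 1. By Appendix D, $\rho_\theta(\delta)$ is the unique minimizer of $\mathcal E(\delta,\rho)+\theta\rho$ over $\rho\ge0$. Call the minimum $\mathcal G(\delta)$. The minimizer is at most $1/(8\theta)$ and is continuous in $(\delta,\theta)$. It decreases strictly in $\theta$ while positive, and for $\delta\notin\mathbb Z$ it diverges as $\theta\to0$. So the required $\theta$ exists and is unique.

By Lemma 1(a,b), part (a) amounts to showing that the least loss is $L\int\mathcal E(\delta,\rho_*)\,dt+o(L)$.

**Step 1: reduction to power laws.** Fix a compact interval containing the support of $\delta$, and fix $0<\epsilon<1$. Partition the interval into pieces $J_i$ of length at most $\epsilon$, with the jumps of $\delta$ among the endpoints. Make the partition fine enough that there are constants $\delta_i\notin\frac12\mathbb Z$ with $|\delta-\delta_i|\le\epsilon$ inside $J_i$. Write $\delta_i=n_i+\delta_i'$, with $n_i\in\mathbb Z$ and $0<|\delta_i'|<1/2$. Below, $L\to\infty$ before $\epsilon\to0$, and the constants multiplying $\epsilon$ depend only on the profile.

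Let $S^0$ have half-exponent $\delta_i'$ on $LJ_i$ and zero elsewhere. Consider the step function equal to $n_i$ on $J_i$ and zero elsewhere. Put $e^{Lt}$ in $X_+$ for each unit of an upward jump at $t$, and in $X_-$ for each unit of a downward jump. These multisets have the same size, independent of $L$. Set $S^1=S^0|p_{X_-}/p_{X_+}|^2$.

The half-exponent of $(\omega^2+s^2)^{-1}$ is within $O(1)$ in $L^2$ of the unit step at $\log s$. So $\|\delta_{S^1}-\delta_{S_L}\|_2^2\le C\epsilon^2L$ for large $L$. By Lemma 1(c), the losses for $S^1$ and $S_L$ differ by at most $C\epsilon L$, uniformly in $X$.

Let $|X|\le N$, and take $R=O(\log L)$ from Lemma 2 for $2N$ rates. Let $X_i$ consist of the rates whose log moduli lie in $LJ_i$, more than $R$ from its ends. We claim that

$$I(S^0,X\cup X_+)=\sum_iI_{\delta_i'}(X_i)+O(\log L).$$

For the rates within $R$ of one endpoint, Lemma 2(a) lets us make the spectrum constant beyond distance $2R$ on either side. By Lemma 1(b), these rates carry information $O(R)$. By subadditivity and monotonicity, we may delete them at that cost. Lemma 2(b) separates the remaining groups, and Lemma 2(a) replaces the spectrum for each group by a pure power law. The two outer groups see a constant spectrum and contribute zero. This proves the claim.

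Put $\Lambda_i=L|J_i|$ and $\mathcal D_i=\frac12\delta_i'^2\Lambda_i-I_{\delta_i'}(X_i)$. Lemma 1(a,b,d) now gives

$$\mathcal D(S_L,X)\ge\mathcal D(S_L,X\cup X_-),\qquad\Big|\mathcal D(S_L,X\cup X_-)-\sum_i\mathcal D_i\Big|\le C\epsilon L. \tag{E1}$$

**Step 2: the optimal value.** Put $\rho_i=\rho_\theta(\delta_i)$. Apply Theorem 2 with density $\rho_i$, or (B2) if $\rho_i=0$. This gives

$$\mathcal D_i+\theta|X_i|\ge\Lambda_i\mathcal G(\delta_i)+c_iN_{\rm cr}(X_i)-O(\log L),$$

where the crowding term is omitted if $\rho_i=0$. Sum over $i$, and use (D4) and $\sum|X_i|\le N$. For large $L$,

$$\mathcal D(S_L,X)\ge L\int\mathcal E(\delta,\rho_*)\,dt+\sum_ic_iN_{\rm cr}(X_i)-C\epsilon L. \tag{E2}$$

For the converse, fill each $LJ_i$ with a geometric bank of density $(1-\epsilon)\inf\rho_*$, the infimum being over the interior of $J_i$. Add $X_-$. This uses fewer than $N$ cells for large $L$. Add any further positive rates, and perturb coincident ones slightly. By (6) and (E1), the loss per unit $L$ is asymptotically at most $\int\mathcal E(\delta,\rho_*)\,dt$ plus an error that vanishes with $\epsilon$. A diagonal choice of $\epsilon$ proves (a).

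**Step 3: the density.** Take any sequence of networks attaining (4). Along a subsequence, $|X_i|/\Lambda_i\to r_i$ for each $i$. Let $r(t)=r_i$ on $J_i$, and zero elsewhere. Theorem 2 with density $r_i$, or (B2) if $r_i=0$, gives $\mathcal D_i\ge\Lambda_i\mathcal E(\delta_i,r_i)-o(L)$. Since $\int r\le\nu$, optimality and (E1) imply

$$\int\big[\mathcal E(\delta,r)+\theta r-\mathcal G(\delta)\big]dt\le C\epsilon .$$

The integrand is nonnegative and convex in $r$, and it vanishes only at $r=\rho_*$. By compactness in $\delta$, for each $\eta>0$ it is at least $c_\eta(|r-\rho_*|-\eta)$ with $c_\eta>0$. So $\|r-\rho_*\|_{L^1}\to0$ as $\epsilon\to0$, whatever the subsequence. Since $\int\rho_*=\nu$, the rates outside the $X_i$ form a vanishing fraction. The mesh also tends to zero, and weak convergence follows.

**Step 4: the spacing.** Fix $0<\eta<1$. On pieces with $\rho_i\ge\eta$, the pairs $(|\delta_i'|,\rho_i)$ lie in a compact subset of $(0,\frac12]\times(0,\infty)$ that does not depend on $\epsilon$. Their constants $c_i$ are therefore bounded below. By (E2), these pieces contain at most $C_\eta\epsilon L$ crowded rates.

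By Step 3, the rates with $\rho_*(t_j)<2\eta$ form a fraction $O(\eta)$. Also $\rho_i-\rho_*\to0$ uniformly inside the pieces as $\epsilon\to0$. Put $u_j=\log|s_j|$ and $g_j=\rho_*(t_j)(u_{j+1}-u_j)$. Letting $\epsilon\to0$ and then $\eta\to0$ shows that all but $o(N)$ rates are real and have $g_j\ge1-o(1)$.

It remains to exclude large gaps. For $\rho_*(t_j)\ge\eta$, take the interval starting at $u_j$ with length $\min(g_j,2)/\rho_*(t_j)$. These intervals are disjoint and have bounded length. On all but boundedly many of them, $\rho_*(u/L)=\rho_*(t_j)+o(1)$ uniformly. Integrating $\rho_*(u/L)$ over them gives

$$\sum_{j:\ \rho_*(t_j)\ge\eta}\min(g_j,2)\le L\int\rho_*\,dt+o(L)=N+o(N).$$

Letting $\eta\to0$ shows that the average of $\min(g_j,2)$ is at most $1+o(1)$. Together with the lower bound, this forces $g_j=1+o(1)$ for all but $o(N)$ indices, which proves (b). ∎
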